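# The Limits of Unbiased Parameter Updating in Federated Learning with Binary Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In federated training of a binary neural network, each client keeps real-valued auxiliary parameters and uploads only their signs. Yang, Zhang and Yang model the copies of a parameter as independent normal samples. They state a linear speedup in the number $M$ of clients, provided that every client estimates the mean without bias. We determine what exactly unbiased estimation can achieve in one aggregation step of this model. For unknown variance, we find all unbiased rules that use the local parameter and the vote count. No scaling of the proposed maximum likelihood update is among them, and no unbiased rule reduces the variance by more than a factor $\pi/(\pi-2)\approx2.75$. The gain remains bounded, at every mean with at most one exception, even if the variance is known and the sign is replaced by any common, privately randomized one-bit uplink. The obstruction comes from *complex* values of the mean that give the same message distribution. Two bits restore linear speedup. So do logarithmically many real-valued uploads, for which we find the sharp constant when the variance is known and the message probability has positive derivative on a compact interval of means.

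## I. Introduction

Federated learning (FL) trains a shared model by repeatedly averaging the parameters of many clients [2]. Averaging $M$ independent copies of a parameter preserves its mean and divides its variance by $M$. Binary neural networks (BNNs) [3] make the uplink much cheaper, since a client can send one bit per weight. However, training also needs real-valued auxiliary parameters, which the server then cannot average.

Yang, Zhang and Yang [1] address this with a maximum likelihood parameter update (ML-PU). Each client estimates the common mean from its own auxiliary parameter and the average of all uploaded signs. The estimate is biased, so it is multiplied by a hyperparameter $\alpha$. Theorem 2 of [1] states a linear speedup under the hypothesis that the update is unbiased. The authors regard a closed form for the debiasing $\alpha$ as intractable and tune it numerically. This leaves open which unbiased updates exist, and how much of the benefit of averaging they can keep.

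Work on one-bit estimation does not answer these questions. Unbiased one-bit compression is available for inputs in a known bounded range [4], [5]. For normal samples, Fisher information and optimal error rates have been studied in [6]–[8], and order-optimal one-bit mean estimation has recently been obtained without interaction [9]. These rates do not require exact unbiasedness. The Cramér–Rao bound for a mixture of exact and quantized samples [10] does concern unbiased estimators, but for known variance it decays as $1/M$. The impossibility results of [11], [12] concern problems with no useful unbiased estimator at all, whereas here the local parameter is itself unbiased with finite variance.

We work in the normal model of [1], and call the factor by which one update reduces the variance its *speedup*. Our contributions are as follows.

- For sign uploads and unknown variance, we classify all unbiased rules based on the local parameter and the vote count. No debiasing $\alpha$ exists. We compute the best unbiased speedup for every $M$, and it is always below $\pi/(\pi-2)$.
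- For known variance and any one-bit uplink that all clients apply with private randomness, we prove a variance floor independent of $M$, at all means but at most one. For sign uploads we identify the floor exactly. To our knowledge, the bounds previously available in this setting all vanish as $M\to\infty$.
- We show what removes the floor. For known variance, on a compact interval where the message probability has positive derivative, the sharp threshold is $(\ln M)/\rho^2$ real-valued uploads. Here $\rho$ is the least distance to another complex mean with the same message distribution. Alternatively, two bits per client suffice, even for unknown variance.

Several tools are classical. Our general lower bound is the Chapman–Robbins and Barankin argument [13], [14], applied at complex parameter values. Studying unbiased estimators of zero through holomorphic functions goes back to Linnik [15]. Our constructions use Hermite estimators of approximating polynomials, as in [17], and one-step correction with sample splitting, as in [18].

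Section II gives the model, and Section III presents three unbiased rules. Section IV states the bounds, Section V evaluates them, and Section VI concludes. The proofs are in the Appendix.

## II. Preliminary

### A. Federated Learning with Binary Neural Networks

Fix one weight and one aggregation step. Let $X_i$ be the auxiliary parameter of client $i$, and put
$$S_i=\operatorname{Sign}(X_i),\qquad \tilde w=\frac1M\sum_{i=1}^M S_i .$$
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, extended to entire functions. The model of [1, Sec. III-B] is the following.

**Assumption 1.** $X_1,\dots,X_M$ are independent $\mathcal N(\mu,\sigma^2)$ variables, and $M\ge2$.

At client 1, ML-PU has the form
$$X_1\leftarrow\operatorname{clip}\big(\alpha\,h(S_1,\tilde w)\,X_1\big),\tag{1}$$
where clipping is to $[-1,1]$ and the factor $h$ comes from maximizing the likelihood.

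More generally, an *uplink* maps $X_i$ to a message $Y_i$ in a finite alphabet. All clients use the same map, possibly with independent private randomness. A *rule* is a measurable function $T(X_1,Y_2,\dots,Y_M)$, so every possible downlink is covered. Randomizing $T$ cannot help, since averaging out the randomness preserves the mean and does not increase the variance.

A rule is *unbiased* on a set of parameters if it is integrable and $\mathbb ET=\mu$ throughout that set. Its *speedup* is $\sigma^2/\operatorname{Var}T$. Ignoring the server has speedup $1$, and real-valued averaging has speedup $M$.

### B. One-Bit Uplinks with Known Variance

We also consider a setting that is more favorable to the client.

**Assumption 2.** Assumption 1 holds, $\sigma$ is known and scaled to $1$, and $\mu$ lies in a compact interval $\Lambda$ of positive length. The rule sees $k\ge1$ exact values $X_1,\dots,X_k$ and $n=M-k\ge1$ messages $Y_i\in\{0,1\}$. The function
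$$p(z)=\int\Pr(Y_i=1\mid X_i=x)\,\varphi(x-z)\,dx$$
is not constant.

The case $k=1$ is that of Section II-A, and a constant $p$ would make the messages useless. The function $p$ is entire, $|p(z)|\le e^{(\operatorname{Im}z)^2/2}$, and $0<p<1$ on $\mathbb R$. For sign uploads, $p=\Phi$. One message has Fisher information $I=(p')^2/(p(1-p))$.

We call $\zeta\in\mathbb C\setminus\{0\}$ an *alias* at $\mu$ if $p(\mu+\zeta)=p(\mu)$. Let $\rho(\mu)$ be the least modulus of an alias, or $\infty$ if there is none, and let $\rho_\Lambda=\inf_{\mu\in\Lambda}\rho(\mu)$.

For an entire function $G(z)=\sum_j b_jz^j$, define
$$\|G\|_k^2=\sum_{j\ge0}\frac{|b_j|^2j!}{k^j}=\frac k\pi\int_{\mathbb C}|G(z)|^2e^{-k|z|^2}dA(z).$$
Let $\bar X$ be the mean of the exact values, and let $\mathrm{He}_j$ be the probabilists' Hermite polynomials. Suppose that $F$ is entire, real on $\mathbb R$, and $\|F(\mu+\cdot)\|_k<\infty$. Then
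$$\widehat F=\sum_{j\ge0}\frac{F^{(j)}(\mu)}{j!\,k^{j/2}}\,\mathrm{He}_j\big(\sqrt k(\bar X-\mu)\big)$$
satisfies
$$\mathbb E_{\mu'}\widehat F=F(\mu')\quad(\mu'\in\mathbb R),\qquad \mathbb E_\mu\widehat F^2=\|F(\mu+\cdot)\|_k^2 .\tag{2}$$
This is the Bargmann isometry [19]. By completeness of the normal location family, $\widehat F$ does not depend on the center of the expansion, up to null sets.

## III. Unbiased Parameter Updating

### A. The Consensus Rule

For sign uploads and any function $c$, let
$$T=X_1+c(\tilde w)\,(\tilde w-S_1).\tag{3}$$
This is unbiased because $\mathbb E[S_1\mid\tilde w]=\tilde w$. For constant $c$, it is the average-preserving quantized consensus step of [16]. We will show that there are no other unbiased rules based on $(X_1,\tilde w)$.

### B. The Hybrid Rule

Suppose Assumption 2 holds and $p'>0$ on $\Lambda$. Fix $0<r<\rho_\Lambda$. For $k,n\ge3$, the server proceeds as follows.

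1. It averages the first $m=\lceil n/\sqrt k\rceil$ messages, projects the result onto $p(\Lambda)$, and inverts $p$. This gives a pilot estimate $a\in\Lambda$.
2. It forms the Taylor polynomial $Q$ of $(z-a)/(p(z)-p(a))$ at $a$, of degree $d=\lfloor kr^2\rfloor$, and sets $R(z)=z-a-Q(z)(p(z)-p(a))$.
3. With $\bar Y$ the mean of the other $n-m$ messages, it broadcasts
$$T=a+\widehat R+\widehat Q\,(\bar Y-p(a)).\tag{4}$$

Given $a$, the mean of $T$ is $a+R(\mu)+Q(\mu)(p(\mu)-p(a))=\mu$. The pilot takes finitely many values, so $T$ is unbiased on all of $\mathbb R$.

### C. The Two-Bit Rule

Here $\sigma$ may be unknown. The functions
$$\psi_1(x)=e^{-x^2/2},\qquad\psi_2(x)=xe^{-x^2/2},\qquad\psi_3(x)=(1-x^2)e^{-x^2/2}$$
take values in $[-1,1]$. A client holding $x$ sends $j\in\{1,2,3\}$ with probability $(1+\psi_j(x))/6$, and sends $0$ otherwise. The server computes $V_j=6\cdot\mathbf 1\{Y=j\}-1$. For a pair of clients with values $V$ and $V'$, it forms
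$$D=V_1V_3'+V_2V_2',\qquad B=V_1V_2'.$$

For $M\ge5$, take $2q$ disjoint pairs among clients $2,\dots,M$, where $q=\lfloor(M-1)/4\rfloor$. Let $\bar D,\bar B$ be the averages over the first $q$ pairs, and let $\bar D'$ be the average of $D$ over the others. The rule is
$$T=X_1+\lambda\,(\bar B-\bar DX_1),\qquad\lambda=1/\max\{\bar D',1/q\}.\tag{5}$$
It is affine in $X_1$, so the client needs only two numbers from the server.

## IV. Theoretical Analysis

### A. Sign Uploads with Unknown Variance

The first lemma says that a solution of the heat equation is determined, up to a constant factor, by vanishing on the complex zeros of $\Phi(z/\sqrt t)$.

**Lemma 1.** Let $\int|g(x)|e^{-x^2/(2\tau)}dx<\infty$ for some $\tau>0$. For $z\in\mathbb C$ and $0<t<\tau$, put
$$G(z,t)=\frac1{\sqrt{2\pi t}}\int g(x)e^{-(x-z)^2/(2t)}dx .$$
If $G(z,t)=0$ whenever $\Phi(z/\sqrt t)=0$, then $g$ is almost everywhere a constant multiple of $\mathbf 1\{x>0\}$.

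*Proof.* See Appendix A. ∎

**Lemma 2.** Under Assumption 1, let $U=U(X_1,\tilde w)$ be integrable with mean zero for all $(\mu,\sigma)$ in a nonempty open set. Then $U=c(\tilde w)(\tilde w-S_1)$ almost surely, for some function $c$.

*Proof.* See Appendix B. ∎

**Theorem 1.** Let Assumption 1 hold with sign uploads, and let $\Omega\subseteq\mathbb R\times(0,\infty)$ be nonempty and open.

1. A rule $T(X_1,\tilde w)$ is unbiased on $\Omega$ if and only if it has the form (3) almost surely.
2. Among all rules unbiased on $\Omega$, including those that see the individual signs, the least variance at $(\mu,\sigma)\in\Omega$ is
$$\sigma^2\Big(1-J+\frac JM\Big),\qquad J=\frac{\varphi(\theta)^2}{\Phi(\theta)(1-\Phi(\theta))}\le\frac2\pi,\qquad\theta=\frac\mu\sigma .$$
In particular, every such rule has speedup less than $\pi/(\pi-2)$.

*Proof.* See Appendix C. ∎

We now return to $\alpha$. The update (1) is bounded and (3) is not, so (1) is never unbiased on an open set. Without clipping, it is unbiased only if $\alpha h\equiv1$, which means that the client ignores the server. This holds even if $\alpha$ depends on $M$, $S_1$ and $\tilde w$.

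The same conclusion holds if the client stores $\operatorname{clip}(X_1)$ and the target is $\mathbb E\operatorname{clip}(X_1)$. Lemma 2 then forces $T-\operatorname{clip}(X_1)$ to depend only on the signs. For small $|X_1|$ this difference is $(\alpha h-1)X_1$, so again $\alpha h\equiv1$. Thus an update of the form (1) that uses the vote cannot meet the hypothesis of [1, Theorem 2] on any open set of parameters.

Some floor is expected when $\mu\ne0$, because the signs reveal only $\mu/\sigma$. At $\mu=0$, however, the Cramér–Rao bound is $\sigma^2/(1+2(M-1)/\pi)$, and Theorem 1 exceeds it by a factor of order $M$.

### B. Arbitrary One-Bit Uplinks

If $\sigma$ is known, the distribution of the signs determines $\mu$. A floor nevertheless remains, and no other one-bit uplink removes it.

**Theorem 2.** Let Assumption 2 hold.

1. For all real $\mu$ with at most one exception, $\rho(\mu)<\infty$.
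2. If $T$ is unbiased on $\Lambda$, $\mu\in\Lambda$ and $\rho(\mu)<\infty$, then for every $n$,
$$\operatorname{Var}_\mu T\ge\frac{\rho(\mu)^2}{e^{k\rho(\mu)^2}-1}.$$
3. For sign uploads, fix $k$ and $\mu\in\Lambda$. The least variance at $\mu$ among rules unbiased on $\Lambda$ lies in $[v,\,v+C/n]$, where $C=C(k,\mu)$ and
$$v=\min\big\{\|G\|_k^2:\ G\text{ entire},\ G(0)=0,\ G(\zeta)=\zeta\text{ for every alias }\zeta\text{ at }\mu\big\}.$$

*Proof.* See Appendix D. ∎

The reason is that unbiasedness on an interval extends analytically to complex means. The messages cannot separate $\mu$ from $\mu+\zeta$, so the exact samples must do so alone. Part 3 shows that, for signs, this is the only obstruction in the limit.

### C. Restoring Linear Speedup

The next theorem shows that the exponent in Theorem 2 is sharp.

**Theorem 3.** Let Assumption 2 hold with $p'>0$ on $\Lambda$. Then $0<\rho_\Lambda<\infty$. If $M\to\infty$ and $k/\ln M\to\gamma\in(0,\infty)$, then
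$$\inf_{T\text{ unbiased on }\Lambda}\ \sup_{\mu\in\Lambda}\operatorname{Var}_\mu T=M^{-\min\{1,\,\gamma\rho_\Lambda^2\}+o(1)}.$$
If $\gamma\rho_\Lambda^2>1$, the hybrid rule with $\gamma^{-1/2}<r<\rho_\Lambda$ attains the Cramér–Rao bound asymptotically: $M\,I(\mu)\operatorname{Var}_\mu T\to1$ uniformly on $\Lambda$.

*Proof.* See Appendix E. ∎

**Theorem 4.** Under Assumption 1, the two-bit rule is unbiased for all $(\mu,\sigma)$. Its variance is $O(1/M)$, uniformly on compact subsets of $\mathbb R\times(0,\infty)$. If $\sigma$ is known, three symbols suffice for the same conclusion.

*Proof.* See Appendix F. ∎

A rule that is unbiased on an open set of $(\mu,\sigma)$ is also unbiased on an interval with $\sigma$ fixed. By Theorems 2 and 4, two bits are therefore necessary and sufficient for unbiased linear speedup, whether or not $\sigma$ is known.

## V. Numerical Results

This section evaluates the formulas above and involves no training experiments.

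### A. Unknown Variance

Table I lists the optimal speedups from Theorem 1. With $M=100$, as in the MNIST experiments of [1], the best unbiased rule is less accurate than the real-valued average of three clients.

**Table I.** Best unbiased speedup with sign uploads.

| $\mu/\sigma$ | $M=10$ | $M=100$ | $M\to\infty$ |
|---|---|---|---|
| 0 | 2.34 | 2.70 | 2.75 |
| 1 | 1.65 | 1.77 | 1.78 |
| 2 | 1.13 | 1.15 | 1.15 |

### B. Known Variance

For signs at $\mu=0$, the aliases are $\sqrt2$ times the nonzero zeros of $\operatorname{erf}$. The smallest of these zeros are $\pm1.450616\ldots\pm1.880943\ldots i$ [20, §7.13]. The four corresponding aliases satisfy $11.28<|\zeta|^2<11.29$ and $|\operatorname{Re}\zeta^2|<2.87$.

For $k=1$, evaluation at these four points has Gram matrix $(e^{\zeta\overline{\zeta'}})$, whose absolute row sums are below $80040$. Hence $v\ge4(11.28)/80040>1/1800$. No number of clients gives an unbiased speedup of $1800$ at $\mu=0$.

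The threshold in Theorem 3 is small for narrow intervals. By Hurwitz's theorem, $\rho_\Lambda^{-2}\to\rho(0)^{-2}\approx0.089$ as $\Lambda$ shrinks to $0$. For wide intervals, note that as $\mu\to\infty$,
$$\frac{\mu}{\varphi(\mu)}\big(\Phi(\mu+u/\mu)-\Phi(\mu)\big)=\int_0^ue^{-s-s^2/(2\mu^2)}ds\to1-e^{-u}$$
locally uniformly in $u$. Hence $\rho(\mu)\sim2\pi/|\mu|$. For $\Lambda=[-L,L]$, the coefficient of $\ln M$ in the threshold is therefore asymptotic to $(L/2\pi)^2$ as $L\to\infty$.

## VI. Conclusions and Future Directions

In the normal model of [1], the unbiased updates based on the vote count are exactly the consensus steps (3), and their speedup is below $\pi/(\pi-2)$. Knowing the variance or changing the one-bit uplink does not give linear speedup on any interval of means. A second bit does, as do logarithmically many real-valued uploads under the conditions of Theorem 3.

These bounds concern exact unbiasedness in one aggregation step. They do not restrict biased rules or bound the number of rounds of a general training algorithm. The assumptions of Theorem 2 also matter. For bounded parameters, stochastic rounding is unbiased with one bit [4]. With client-specific uplinks, three groups sending bits with means $\psi_1,\psi_2,\psi_3$ can emulate the two-bit rule.

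Two questions remain open. One is whether three symbols suffice when the variance is unknown. The other is whether Lemma 2 extends to deterministic quantizers with several thresholds.

## Appendix

The letters $C$ and $c$, without arguments or subscripts, denote positive constants that may change between lines.

### A. Proof of Lemma 1

We use two standard facts (see, e.g., [21]).

(i) If a quotient of two entire functions of growth $O(e^{C|z|^2})$ is entire, it has growth of the same form.

(ii) Let $f$ be holomorphic in the upper half-plane and continuous on its closure, with $|f(w)|\le Ce^{C|w|}$. If $|f(w)|\le Ce^{-c|w|}$ on $\mathbb R$, then $f\equiv0$. Indeed, $f(w)e^{iCw}$ is bounded by the Phragmén–Lindelöf principle in each quadrant. If it were nonzero, we would have $\int_{\mathbb R}\ln|f(w)|(1+w^2)^{-1}dw>-\infty$, contrary to the decay.

After rescaling $x$, we may take $\tau=5$. Write $G(z)=G(z,1)$, and let $\zeta$ be a zero of $\Phi$. Differentiate $G(\zeta\sqrt t,t)=0$ at $t=1$ and use $\partial_tG=\frac12\partial_z^2G$. This gives
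$$G(\zeta)=0,\qquad G''(\zeta)+\zeta G'(\zeta)=0 .$$

The zeros of $\Phi$ are simple because $\varphi$ never vanishes, so $H=G/\Phi$ is entire. Since $\Phi''+z\Phi'=0$,
$$G''+zG'=\Phi\,(H''+zH')+2\varphi H'.$$
Thus $H'$ vanishes at every zero of $\Phi$, and
$$K=\frac{H'}{\Phi}=\frac{G'\Phi-G\varphi}{\Phi^3}$$
is entire. We show that $K\equiv0$.

Let $z=x+iy$. Since $\sup_u[u^2/10-(u-x)^2/2]=x^2/8$, we have $|G(z)|\le Ce^{y^2/2+x^2/8}$. Cauchy's estimate and $|\Phi(z)|,|\varphi(z)|\le e^{y^2/2}$ then give
$$|G'\Phi-G\varphi|\le Ce^{y^2+x^2/8+2|z|}.$$
By (i), $|K(z)|\le Ce^{C|z|^2}$.

For $x\ge0$ we have $\Phi(x)\ge1/2$. For $y\ge1$ we have
$$|\Phi(iy)|\ge(2\pi)^{-1/2}\int_0^ye^{u^2/2}du\ge c\,e^{y^2/2-y}.$$
Therefore, for $x,y\ge0$,
$$|K(x)|\le Ce^{x^2/8+2x},\qquad|K(iy)|\le Ce^{-y^2/2+5y}.$$
It follows that $K(z)e^{-z^2/4}=O(e^{-|z|^2/10})$ on both boundary rays of the first quadrant. Applying (ii) to $f(w)=K(\sqrt w)e^{-w/4}$ gives $K\equiv0$.

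Hence $H$ is constant and $G$ is a multiple of $\Phi$. Uniqueness of the two-sided Laplace transform shows that $g$ is the same multiple of $\mathbf 1\{x>0\}$. ∎

### B. Proof of Lemma 2

Let $n=M-1$. Write $U=u_j(X_1)$ on the event that exactly $j$ of $S_2,\dots,S_M$ are positive. With $t=\sigma^2$ and $P=\Phi(\mu/\sqrt t)$,
$$\mathbb EU=\sum_{j=0}^n\binom njP^j(1-P)^{n-j}\,\mathbb Eu_j(X_1)=\sum_{j=0}^nP^jG_j(\mu,t).\tag{6}$$
Here $G_j(\mu,t)=\mathbb Eg_j(X_1)$, and $(g_j)$ is obtained from $(u_j)$ by a fixed invertible linear map.

Integrability at a point $(\mu_1,\sigma_1)$ of the open set gives $\int|g_j|e^{-x^2/(2\tau)}dx<\infty$ for every $\tau<\sigma_1^2$. Choose such a $\tau$ so that the open set contains points with $t<\tau$. The right side of (6) is holomorphic on the connected domain $\mathbb C\times\{t:\operatorname{Re}(1/t)>1/\tau\}$. It vanishes on a nonempty open subset of $\mathbb R^2$, so it vanishes identically.

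In particular, $G_0=0$ wherever $P=0$. By Lemma 1, $g_0=c_0\mathbf 1\{x>0\}$ and $G_0=c_0P$. Dividing the identity by $P$ gives
$$(G_1+c_0)+PG_2+\dots+P^{n-1}G_n=0 .$$
Lemma 1 now gives $g_1+c_0=c_1\mathbf 1\{x>0\}$. Continuing in this way, every $g_j$, and hence every $u_j$, is almost everywhere a function of the sign of its argument. Thus $U$ is a function of $(S_1,\tilde w)$.

The conditional mean $\mathbb E[U\mid\tilde w]$ does not depend on the parameters. Its expectation vanishes for an interval of values of $P$, so it is zero by linear independence of the binomial probabilities. Given $\tilde w$, the sign $S_1$ has mean $\tilde w$, and every mean-zero function of $S_1$ is a multiple of $\tilde w-S_1$. ∎

### C. Proof of Theorem 1

Part 1 follows from Section III-A and Lemma 2 applied to $T-X_1$.

For part 2, average a given rule over the permutations of $S_2,\dots,S_M$. This preserves its mean, does not increase its variance, and gives a function of $(X_1,\tilde w)$. It therefore suffices to consider (3).

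Put $P=\Phi(\theta)$. Then $\operatorname{Cov}(X_1,S_1)=2\sigma\varphi(\theta)$ and $\operatorname{Var}S_1=4P(1-P)$. Since $S_1$ takes two values, we can write
$$X_1=\mu+b(S_1-\mathbb ES_1)+\varepsilon,\qquad b=\frac{\sigma\varphi(\theta)}{2P(1-P)},$$
with $\mathbb E[\varepsilon\mid S_1,\dots,S_M]=0$. Here $b^2\operatorname{Var}S_1=\sigma^2J$ and $\operatorname{Var}\varepsilon=\sigma^2(1-J)$. Now
$$T-\mu=\varepsilon+b(\tilde w-\mathbb ES_1)+(c(\tilde w)-b)(\tilde w-S_1).$$
The three terms are orthogonal. The first two contribute $\sigma^2(1-J+J/M)$, and the third vanishes when $c(\tilde w)\equiv b$.

It remains to show $J\le2/\pi$. A centered disc has the largest standard normal measure among planar sets of the same area. Comparing it with the square $[-|\theta|,|\theta|]^2$ gives Pólya's inequality $(2P-1)^2\le1-e^{-2\theta^2/\pi}$. Hence $J\le(2/\pi)e^{-(1-2/\pi)\theta^2}$. ∎

### D. Proof of Theorem 2

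*Part 1.* The entire function $p$ is nonconstant and bounded on $\mathbb R$, so it is not a polynomial. By Picard's great theorem, it takes every value infinitely often, with at most one exception. If two distinct real points had no aliases, their images would be two distinct values that are each taken once. This is impossible.

*Part 2.* We may assume $\operatorname{Var}_\mu T<\infty$. For real $z$, the likelihood ratio of $\mu+z$ to $\mu$ is
$$L_z=E_z\prod_{i>k}\Big(\frac{p(\mu+z)}{p(\mu)}\Big)^{Y_i}\Big(\frac{1-p(\mu+z)}{1-p(\mu)}\Big)^{1-Y_i},\qquad E_z=e^{kz(\bar X-\mu)-kz^2/2}.$$
This expression is entire in $z$, and its supremum over any compact set is square integrable. Thus $\mathbb E_\mu[(T-\mu)L_z]$ is entire. It equals $z$ whenever $\mu+z\in\Lambda$, so
$$\mathbb E_\mu[(T-\mu)L_z]=z\qquad\text{for all }z\in\mathbb C.\tag{7}$$

At an alias $\zeta$ we have $L_\zeta=E_\zeta$. Moreover, $\mathbb E_\mu E_\zeta=1$ and $\mathbb E_\mu|E_\zeta|^2=e^{k|\zeta|^2}$. By the Cauchy–Schwarz inequality,
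$$|\zeta|^2=\big|\mathbb E_\mu[(T-\mu)(E_\zeta-1)]\big|^2\le\operatorname{Var}_\mu T\cdot\big(e^{k|\zeta|^2}-1\big).$$
Taking an alias of least modulus proves the bound.

*Part 3.* Put $G(z)=\mathbb E_\mu[(T-\mu)E_z]$. Expanding $E_z$ in Hermite polynomials and applying Bessel's inequality gives $\|G\|_k^2\le\operatorname{Var}_\mu T$. By (7), $G$ satisfies the constraints that define $v$. This proves the lower bound.

For the upper bound, the constraints define a closed affine subspace containing $G(z)=z$, so a unique minimizer $G$ exists. It is real on $\mathbb R$ because the aliases are closed under conjugation. The function $s(z)=\Phi(\mu+z)-\Phi(\mu)$ has simple zeros, so
$$Q(z)=\frac{z-G(z)}{s(z)}$$
is entire. We claim that $\|Q\|_k<\infty$. Given this, let $\widehat G$ and $\widehat Q$ be the estimators (2) of $G(\cdot-\mu)$ and $Q(\cdot-\mu)$, and let $\bar Y$ average all $n$ messages. The rule
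$$T=\mu+\widehat G+\widehat Q\,(\bar Y-\Phi(\mu))$$
has mean $\mu+G(z)+Q(z)s(z)=\mu+z$ at the parameter $\mu+z$. Its variance at $\mu$ is at most $v+\|Q\|_k^2/(4n)$, as required.

To prove the claim, put $\ell(w)=1/(1+|\mu+w|)$. For $\operatorname{Re}z\ge0$,
$$1-\Phi(z)=\varphi(z)\int_0^\infty e^{-zu-u^2/2}du .$$
The integral has modulus at most $\min\{\sqrt{\pi/2},\,2/|z|\}$, where the second bound follows by integration by parts. By symmetry, $\Phi(\mu+w)$ is always within $C\ell(w)|s'(w)|$ of $0$ or $1$. Consequently
$$|s(w)|+\ell(w)|s'(w)|\ge c\qquad(w\in\mathbb C).\tag{8}$$

Write $\ell=\ell(w)$. For $|u|\le\ell/10$, the ratio $s'(w+u)/s'(w)=e^{-(\mu+w)u-u^2/2}$ is within $1/8$ of $1$. Hence
$$\tfrac78|u\,s'(w)|\le|s(w+u)-s(w)|\le\tfrac98|u\,s'(w)|.$$
If $|s(w)|\ge\ell|s'(w)|/40$, this and (8) give $|s(w+u)|\ge c$ on the disc $|u|\le\ell/100$. Otherwise they give $|s(w+u)|\ge c$ on the annulus $\ell/20\le|u|\le\ell/10$. In both cases, the sub-mean-value inequality yields
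$$|Q(w)|^2\le\frac C{\ell(w)^2}\int_{|z-w|\le\ell(w)/10}|z-G(z)|^2dA(z).$$
On these discs, $\ell(z)/\ell(w)$ and $e^{k|z|^2-k|w|^2}$ are uniformly bounded above and below. Multiplying by $e^{-k|w|^2}$ and applying Fubini's theorem gives $\|Q\|_k\le C\|z-G\|_k<\infty$. ∎

### E. Proof of Theorem 3

The function $(p(a+z)-p(a))/z$ is continuous on $\Lambda\times\mathbb C$ and equals $p'(a)>0$ at $z=0$. By compactness, $\rho_\Lambda>0$. By Theorem 2, $\rho_\Lambda<\infty$.

*Lower bound.* Theorem 2 gives $\sup_\Lambda\operatorname{Var}_\mu T\ge\rho_\Lambda^2/(e^{k\rho_\Lambda^2}-1)$. Differentiating (7) at $0$ and applying Cauchy–Schwarz gives the Cramér–Rao bound
$$\operatorname{Var}_\mu T\ge\frac1{k+nI(\mu)}.\tag{9}$$
Together these prove the lower bound.

*Upper bound.* Fix $r<r_1<\rho_\Lambda$, and take $M$ large. All constants below are uniform in $a,\mu\in\Lambda$. Write $Q(a+z)=\sum_{j\le d}c_jz^j$, so that $c_0=1/p'(a)$. Compactness and Cauchy's estimate give $|c_j|\le Cr_1^{-j}$ for all coefficients of the full Taylor series.

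We first show that
$$|R(a+z)|\le C(|z|/r)^de^{|z|^2/2}\qquad(z\in\mathbb C).\tag{10}$$
We have $|p(a+z)-p(a)|\le2e^{|z|^2/2}$. For $|z|\le r$, $R(a+z)$ is this difference times $\sum_{j>d}c_jz^j$, and the sum has modulus at most $C(|z|/r)^d$. For $|z|\ge r$, both $|z|$ and $|Q(a+z)|$ are at most $C(|z|/r)^d$. This proves (10).

Condition on $a$ and put $\delta=\mu-a$. We use
$$e^{-k|z-\delta|^2}\le e^{k^2\delta^2}e^{-(k-1)|z|^2}.$$
Together with (2), (10) and Stirling's formula, this gives
$$\mathbb E_\mu[\widehat R^2\mid a]\le Ce^{k^2\delta^2}\frac{d!}{((k-2)r^2)^d}\le Ce^{k^2\delta^2}\sqrt k\,e^{-kr^2}.\tag{11}$$
Since $j!\le(kr^2)^{j-1}$ for $1\le j\le d$, we also obtain
$$\mathbb E_\mu[(\widehat Q-c_0)^2\mid a]\le Ce^{k^2\delta^2}\sum_{j=1}^d\frac{j!}{((k-1)r_1^2)^j}\le\frac Ck\,e^{k^2\delta^2}.\tag{12}$$

Hoeffding's inequality gives $\Pr(|\delta|>x)\le2e^{-cmx^2}$. Since $k^2=o(m)$, it follows that $\mathbb Ee^{k^2\delta^2}\le C$ and $\mathbb E[\delta^2e^{k^2\delta^2}]\le C/m$. Also $|c_0-1/p'(\mu)|\le C|\delta|$, so (12) implies $\mathbb E\widehat Q^2\to1/p'(\mu)^2$ uniformly.

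From (4),
$$T-\mu=(\widehat R-R(\mu))+(\widehat Q-Q(\mu))(p(\mu)-p(a))+\widehat Q\,(\bar Y-p(\mu)).$$
The last term is orthogonal to the first two. Using (11), (12) and $|p(\mu)-p(a)|\le C|\delta|$, we find
$$\operatorname{Var}_\mu T\le C\sqrt k\,e^{-kr^2}+\frac C{km}+\frac{p(\mu)(1-p(\mu))}{n-m}\,\mathbb E\widehat Q^2 .$$
Since $km\ge n\sqrt k$ and $n-m\sim M$, the right side is
$$M^{-\gamma r^2+o(1)}+\frac{1+o(1)}{M\,I(\mu)} .$$
Letting $r\uparrow\rho_\Lambda$ proves the first assertion. If $\gamma r^2>1$, comparison with (9) proves the second. ∎

### F. Proof of Theorem 4

The $\mathcal N(\mu,\sigma^2)$ density times $e^{-x^2/2}$ equals $A$ times the normal density with mean $\mu/(1+\sigma^2)$ and variance $\sigma^2/(1+\sigma^2)$, where $A=\mathbb E\psi_1(X_1)>0$. Since $\mathbb EV_j=\mathbb E\psi_j(X_1)$,
$$\mathbb EV_1=A,\qquad\mathbb EV_2=\frac{A\mu}{1+\sigma^2},\qquad\mathbb EV_3=\frac A{1+\sigma^2}-\frac{A\mu^2}{(1+\sigma^2)^2}.$$
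Hence $\mathbb ED=\Delta$ and $\mathbb EB=\mu\Delta$, where $\Delta=A^2/(1+\sigma^2)>0$. The quantities $X_1$, $\lambda$ and $(\bar B,\bar D)$ are independent, so (5) is unbiased.

Write $T-\mu=(1-\lambda\bar D)(X_1-\mu)+\lambda(\bar B-\mu\bar D)$. Then
$$\operatorname{Var}T=\sigma^2\,\mathbb E(1-\lambda\bar D)^2+\mathbb E\lambda^2\cdot\operatorname{Var}(\bar B-\mu\bar D).$$
The variables $B$ and $D$ are bounded, and $\Delta$ is bounded below on a compact parameter set. Take $q\ge2/\Delta$. On the event $\bar D'\ge\Delta/2$, we have $\lambda\le2/\Delta$ and $|1-\lambda\bar D|\le2|\bar D'-\bar D|/\Delta$. The complementary event has probability at most $e^{-cq}$ by Hoeffding's inequality, and $\lambda\le q$ always. Therefore
$$\operatorname{Var}T\le C/q+Cq^2e^{-cq}=O(1/M).$$

If $\sigma$ is known, merge the symbols $0$ and $3$, and use $D=V_1$ and $B=(1+\sigma^2)V_2$. Again $\mathbb ED>0$ and $\mathbb EB=\mu\,\mathbb ED$, so the same proof applies. ∎
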